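\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\id}{\mathrm{id}}
\newcommand{\GRB}{\textsc{GRB-SympNet}}

\begin{document}

\title{One Block at Every Scale: Approximating Symplectic Embeddings of Star-Shaped Domains through Rescaled Ridge Shears}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universality proofs for symplectic networks usually realize the target as a time-dependent Hamiltonian flow and then discretize that flow. The universal approximation theorem for \GRB{}s, stated by Papatheodorou \emph{et al.}, imports this work from the H\'enon approximation theorem. We give a direct proof that solves no differential equation. One scalar function is approximated by one polynomial, the polynomial defines one block of shears, and rescaled copies of the block telescope to the target. The printed theorem allows any symplectic map of any open set, and in that generality it is false. We prove it, for $C^{s+1}$ targets in the $C^s$ norm and every $s\ge0$, whenever the target agrees near the compact set with an injective symplectic map of a star-shaped open set. For $s\ge1$, this condition is also necessary if approximation is to hold on all compact subsets of the domain. Under the same condition, ridge dimension one suffices in place of full ridge dimension.
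\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{echanical} systems without friction evolve by symplectic maps, and a learned predictor can be given the same geometry by composing shears. Each shear is explicit, invertible, and exactly symplectic. However, a single shear can do very little, so the value of the design depends on what long compositions can approximate.

Papatheodorou, Vaidhyanathan, Ares, Havoutis, and Milburn~\cite{calisym} address this question for \GRB{}s, whose shears are generated by spline potentials. Their theorem~\cite[App.~C]{calisym} asserts that a $C^{s+1}$ symplectic map of an open subset of $\R^{2d}$ can be approximated in $C^s$ on each compact subset. The proof replaces smooth potentials by splines in an approximation supplied by the H\'enon theorem of Turaev~\cite{turaev}, where the difficulty lies.

We replace that theorem by a rescaling argument. Write $\Psi^{[t]}(z)=\Psi(tz)/t$ for the target $\Psi$ seen under magnification. After an affine normalization, $\Psi^{[t]}$ tends to the identity as $t\to0$. Suppose that a block of shears $F$ undoes one slight magnification,
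\[
F\circ\Psi^{[\lambda]}\approx\Psi,\qquad \lambda\text{ just below }1.
\]
Magnification respects composition and takes shears to shears. Hence $F^{[\lambda]}$ undoes the next magnification, $F^{[\lambda^2]}$ the one after it, and
\begin{equation}
\Psi\approx F\circ F^{[\lambda]}\circ\cdots\circ F^{[\lambda^{n-1}]}.
\label{eq:idea}
\end{equation}
Finding $F$ takes one differentiation, and the errors form a geometric sum.

The statement itself needs a correction. Networks are volume-preserving bijections of the whole space, while a map with symplectic Jacobian may overlap itself or enlarge a hole in its domain. The theorem is therefore \emph{false as printed} (Appendix~\ref{app:counter}). We add one hypothesis, called admissibility: near the compact set, the target agrees with an injective symplectic map of a star-shaped open set.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A proof from one block.} We prove the theorem for admissible targets, with the original regularity and norm. Beyond calculus, the proof uses only the Weierstrass theorem and the generation of symplectic matrices by transvections.
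\item \textbf{No valid case is lost.} For $s\ge1$, a target is approximable on all compact subsets exactly when it is admissible on all of them. For any $s\ge0$ and any single compact set, the approximable targets are exactly the limits of admissible ones (Appendix~\ref{app:necessity}).
\item \textbf{Every ridge dimension.} The result holds for each ridge dimension $1\le m\le d$, whereas the theorem of~\cite{calisym} takes $m=d$.
\end{itemize}

\section{Related Work}
We group earlier work by the part of the argument that it supplies.

\subsection{Universality of Symplectic Networks}
Turaev~\cite{turaev} approximated symplectic diffeomorphisms by compositions of polynomial H\'enon-like maps. Jin \emph{et al.}~\cite{jin} derived the universality of \textsc{SympNet}s from this result, and recent architectures continue to rely on it~\cite{calisym,feng,he}. Our last step, the exchange of smooth potentials for splines, is the one in~\cite{calisym}. Our other steps replace the cited theorem.

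\subsection{Shear Approximation of Hamiltonian Flows}
Berger and Turaev~\cite{bt} gave a short proof that position and momentum shears approximate Hamiltonian diffeomorphisms. They establish product formulas for sums and Poisson brackets, express Fourier modes through double brackets, and freeze time on short intervals. A discretization lemma based on Gr\"onwall's inequality controls these limits. Their theorem also covers tori and the analytic topology, which we do not treat.

The closest arguments use shears in arbitrary directions and need no brackets. A polynomial Hamiltonian is a sum of ridge functions, each with an explicit flow, and composing these flows gives a splitting method. This is the mechanism of Forstneri\v{c}'s symplectic version~\cite{forstneric} of Anders\'en--Lempert theory~\cite{al,fk} and of the integrators of Feng and Wang~\cite{fw}. Tapley~\cite{tapley} introduced generalized-ridge networks and used splitting to prove uniform approximation of Hamiltonian flows, including by one-dimensional ridges.

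Our block is one step of that splitting method. We use only its derivative at step size zero, and we need no convergence theorem for it.

\subsection{Rescaling Arguments}
To apply a theorem about flows to a given symplectic map, one must first produce a flow. The standard device is the Alexander path $t\mapsto\Psi^{[t]}$, as in the extension principle of Ekeland and Hofer~\cite{eh}; see Schlenk~\cite{schlenk}. The path is made smooth at $t=0$, and its time-dependent Hamiltonian is constructed and cut off. A target that is only $C^1$ is smoothed symplectically beforehand~\cite[Sec.~6]{guillermou}.

We borrow the path and sample it at the geometric times $\lambda^k$, in the spirit of the linearization limits of Koenigs and Sternberg~\cite{koenigs,sternberg}. All steps are then rescaled copies of the first. This removes the smoothing, the cutoff, the time-dependent Hamiltonian, and the existence and stability theory of its flow. We have not seen this observation used for shear approximation.

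\section{Symplectic Maps and Ridge Layers}
Write $z=(Q,P)\in\R^{2d}$ and
\[
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \Omega(u,v)=u^\top Jv,
\]
so that $\Omega(Ju,v)=u^\top v$. A $C^1$ map $\Psi$ is \emph{symplectic} if $D\Psi^\top JD\Psi=J$. The one-form $\theta=\Omega(z,dz)$ satisfies $d\theta=2\Omega$. For $f$ of class $C^s$ near a compact set $\cK$, put
\[
\|f\|_{\cK}=\|f\|_{C^s(\cK)}=\max_{|\beta|\le s}\,\max_{z\in\cK}|\partial^\beta f(z)|.
\]

A \emph{layer} of ridge dimension $m$ is a map
\begin{equation}
\varphi(z)=z+hJW^\top\nabla K(Wz),\qquad WJW^\top=0,
\label{eq:layer}
\end{equation}
with $h\in\R$, $W\in\R^{m\times2d}$, and a potential $K:\R^m\to\R$. This is the layer of~\cite{calisym}, with $W=[\,\mathbf B\ \ \mathbf A\,]$. Since $W\varphi(z)=Wz$, it translates each level set of $W$ within itself. It is therefore a volume-preserving homeomorphism, inverted by changing the sign of $h$.

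A \GRB{} is a finite composition of layers whose potentials lie in a given spline class. We set the optional smooth tail of~\cite{calisym} to zero. A \emph{ridge shear} will mean a map
\begin{equation}
z\mapsto z+g'(w^\top z)\,Jw,
\label{eq:shear}
\end{equation}
where $w\in\R^{2d}$ and $g$ is a polynomial in one variable.

\section{Methods}
\subsection{Problem Setting}
Fix an integer $s\ge0$, an open set $\cU\subset\R^{2d}$, a compact set $\cK\subset\cU$, and a $C^{s+1}$ symplectic map $\Psi:\cU\to\R^{2d}$. We call $\Psi$ \emph{admissible on $\cK$} if it agrees near $\cK$ with an injective $C^{s+1}$ symplectic map defined on a star-shaped open set containing $\cK$.

This includes injective targets on convex domains and restrictions of global symplectic diffeomorphisms to arbitrary open sets. By the inverse function theorem, every target is admissible on a small ball around any point of its domain.

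\subsection{Rescaling}
For $0<t\le1$, put $f^{[t]}(z)=f(tz)/t$. Then
\[
(f\circ g)^{[t]}=f^{[t]}\circ g^{[t]},\qquad (f^{[t]})^{[t']}=f^{[tt']}.
\]
A rescaled ridge shear is a ridge shear, with $g(x)$ replaced by $g(tx)/t^2$. The formula $\partial^\beta f^{[t]}(z)=t^{|\beta|-1}(\partial^\beta f)(tz)$ has two consequences on a compact set $\cL$ that is star-shaped about $0$. If $f$ is $C^s$ near $\cL$, then
\begin{equation}
\|f^{[t]}-\id\|_{\cL}\le t^{-1}\|f-\id\|_{\cL}.
\label{eq:scale}
\end{equation}
If $f$ is $C^{s+1}$ near $0$, with $f(0)=0$ and $Df(0)=I$, then
\begin{equation}
\|f^{[t]}-\id\|_{\cL}\to0\qquad\text{as }t\to0.
\label{eq:zoom}
\end{equation}

\subsection{Textbook Tools}
\noindent\textbf{(T1)} \emph{Polynomials.} A $C^{s+1}$ function on an open set is a $C^{s+1}$ limit of polynomials on each compact subset (Weierstrass; see~\cite[Ch.~1]{narasimhan}). Every polynomial is a finite sum $\sum_jg_j(w_j^\top z)$ with polynomial $g_j$, by the polarization identity for linear forms,
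\[
k!\,\ell_1\cdots\ell_k=\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}\Big(\sum_{i\in A}\ell_i\Big)^k .
\]

\noindent\textbf{(T2)} \emph{Affine maps.} Every symplectic matrix is a product of transvections $z\mapsto z+a(w^\top z)Jw$ with $a\in\R$~\cite[Ch.~III]{artin}. These are ridge shears with quadratic $g$, and translations are ridge shears with linear $g$.

\smallskip
\noindent\textbf{(T3)} \emph{Chain rule.} If $f_j\to f$ in $C^s(\cK)$ and $u_j\to u$ in $C^s$ on a compact neighborhood of $f(\cK)$, then $u_j\circ f_j\to u\circ f$ in $C^s(\cK)$. Moreover, there is a constant $c=c(d,s)$ such that
\begin{equation}
\|u\circ E\|_{\cK}\le c\,\|u\|_{\cL}
\label{eq:chain}
\end{equation}
whenever $E(\cK)\subset\cL$ and $\|E-\id\|_{\cK}\le1$. Both statements hold because $\partial^\beta(u\circ E)$ is linear in the functions $(\partial^\gamma u)\circ E$, $|\gamma|\le|\beta|$, with coefficients polynomial in the derivatives of $E$ of orders $1$ to $|\beta|$.

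\section{Results}
\noindent\textbf{Theorem.}
\emph{Universal approximation of admissible symplectic maps.}
Let $s\ge0$ and $1\le m\le d$. Let $\cU\subset\R^{2d}$ be open, let $\cK\subset\cU$ be compact, and let $\Psi:\cU\to\R^{2d}$ be a $C^{s+1}$ symplectic map that is admissible on $\cK$. Suppose that the spline class consists of $C^{s+1}$ functions and is $C^{s+1}$-dense on compact subsets of $\R^m$. For each $\varepsilon>0$, some \GRB{} $\Phi$ of ridge dimension $m$ satisfies
\[
\|\Phi-\Psi\|_{C^s(\cK)}<\varepsilon,\qquad D\Phi^\top JD\Phi=J.
\]
If $s=0$ and the splines are not $C^2$, the last identity is understood wherever the potentials involved are twice differentiable.

\medskip
\noindent\emph{Proof.}
For any symmetric matrix $M$,
\begin{equation}
(I+JM)^\top J(I+JM)=J+MJM.
\label{eq:matrix}
\end{equation}
The layer~\eqref{eq:layer} has Jacobian $I+JM$ with $M=hW^\top(\nabla^2K)W$, and $MJM=0$. So every layer, and hence every network, is symplectic.

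We turn to density. By admissibility, we may assume that $\cU$ is star-shaped and $\Psi$ is injective. By (T2), we may compose with affine symplectic maps on both sides, so that the center of $\cU$ is $0$, $\Psi(0)=0$, and $D\Psi(0)=I$. The inverse $G=\Psi^{-1}$ is $C^{s+1}$ on the open set $\Psi(\cU)$. Choose $0<\rho\le1$ so that the closed $\rho$-neighborhood of $\cK$ lies in $\cU$. Let $\cL\subset\cU$ be the compact union of the segments joining $0$ to that neighborhood.

\smallskip
\emph{Step 1: One function.} We claim that some $H\in C^{s+1}(\Psi(\cU))$ satisfies
\begin{equation}
D\Psi(z)z-\Psi(z)=J\nabla H(\Psi(z)),\qquad z\in\cU.
\label{eq:H}
\end{equation}
The $C^s$ one-form $\alpha=\theta-\Psi^*\theta$ integrates to zero around each solid triangle $T\subset\cU$, since
\[
\int_{\partial T}\Psi^*\theta=2\int_T\Psi^*\Omega=2\int_T\Omega=\int_{\partial T}\theta .
\]
The first equality is Stokes' formula, which extends from smooth maps to $C^1$ maps because both sides are $C^1$-continuous in the map. As $\cU$ is star-shaped, $S(z)=\int_{[0,z]}\alpha$ is a $C^{s+1}$ primitive of $\alpha$. Set $H=S\circ G$. For every vector $v$,
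\begin{align*}
\Omega\big(J\nabla H(\Psi),D\Psi\,v\big)=dS(v)
&=\Omega(z,v)-\Omega(\Psi,D\Psi\,v)\\
&=\Omega(D\Psi\,z-\Psi,D\Psi\,v).
\end{align*}
Since $D\Psi$ is invertible, \eqref{eq:H} follows.

\smallskip
\emph{Step 2: One block.} We claim that for every $\eta>0$ there are $\lambda\in(0,1)$, a composition $F$ of ridge shears, and a $C^{s+1}$ map $R$ from a neighborhood of $\cL$ to $\cU$ with
\begin{equation}
F\circ\Psi^{[\lambda]}=\Psi\circ R,\qquad \|R-\id\|_{\cL}\le\eta(1-\lambda).
\label{eq:block}
\end{equation}
Given a polynomial $p=\sum_jg_j(w_j^\top z)$, let $F_h$ be the composition, in any fixed order, of the shears $z\mapsto z+hg_j'(w_j^\top z)Jw_j$. Then $F_0=\id$ and $\partial_hF_h|_{h=0}=J\nabla p$. The map
\[
R_h=G\circ F_h\circ\Psi^{[1-h]}
\]
is defined and jointly $C^{s+1}$ in $(h,z)$ near $\{0\}\times\cL$. We have $R_0=\id$ and, by~\eqref{eq:H},
\[
\partial_hR_h|_{h=0}=\big(DG\cdot J\nabla(p-H)\big)\circ\Psi .
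\]
Using (T1), take $p$ so close to $H$ in $C^{s+1}(\Psi(\cL))$ that the right side has norm less than $\eta$ in $C^s(\cL)$. By continuity and compactness, $\|\partial_hR_h\|_{\cL}<\eta$ for all small $h$. Integration gives $\|R_h-\id\|_{\cL}\le\eta h$ for small $h>0$. Fix such an $h$, and take $\lambda=1-h$, $F=F_h$, and $R=R_h$.

\smallskip
\emph{Step 3: Every scale.} Let $0<\delta\le\rho/(2c)$. By~\eqref{eq:zoom}, there is $\tau\in(0,1)$ with $\|G^{[t]}-\id\|_{\cL}\le\delta$ for all $t\le\tau$. Apply Step~2 with $\eta=\delta\tau$, and choose $n\ge1$ with $\lambda^n\le\tau<\lambda^{n-1}$. Put
\[
f_k=R^{[\lambda^k]}\quad(0\le k<n),\qquad f_n=G^{[\lambda^n]}.
\]
By~\eqref{eq:scale} and~\eqref{eq:block},
\begin{align*}
\sum_{k=0}^n\|f_k-\id\|_{\cL}
&\le\delta+\eta(1-\lambda)\sum_{k=0}^{n-1}\lambda^{-k}\\
&\le\delta+\eta\lambda^{1-n}\le2\delta .
\end{align*}
Let $E_{n+1}=\id$ and $E_k=f_k\circ E_{k+1}$, so that $E_k-E_{k+1}=(f_k-\id)\circ E_{k+1}$. Downward induction with~\eqref{eq:chain} gives
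\begin{equation}
\|E_k-\id\|_{\cK}\le c\sum_{i=k}^n\|f_i-\id\|_{\cL}\le2c\delta\le\rho .
\label{eq:E}
\end{equation}
At each stage the bound by $\rho$ keeps $E_k(\cK)$ inside $\cL$, so the next composition is defined near $\cK$ and~\eqref{eq:chain} applies to it.

Rescaling the identity in~\eqref{eq:block} gives
\[
\Psi^{[\lambda^k]}\circ f_k=F^{[\lambda^k]}\circ\Psi^{[\lambda^{k+1}]}\qquad(0\le k<n),
\]
while $\Psi^{[\lambda^n]}\circ f_n=\id$. Applying these identities in turn, we obtain, near $\cK$,
\begin{equation}
\Psi\circ E_0=F\circ F^{[\lambda]}\circ\cdots\circ F^{[\lambda^{n-1}]}.
\label{eq:telescope}
\end{equation}
The right side is a composition of ridge shears. By~\eqref{eq:E} and (T3), the left side tends to $\Psi$ in $C^s(\cK)$ as $\delta\to0$.

\smallskip
\emph{Step 4: Splines.} Fix a composition of ridge shears within $\varepsilon/2$ of the original target, including the affine factors from (T2). Each factor~\eqref{eq:shear} is a layer~\eqref{eq:layer} with $h=1$, $W=e_1w^\top$, and $K(\xi)=g(\xi_1)$, where $WJW^\top=0$ because $w^\top Jw=0$. Approximate each of these finitely many potentials by splines, in $C^{s+1}$ on compact sets. The layers then converge in $C^s$ on compact sets. By (T3), the resulting \GRB{} is eventually within $\varepsilon/2$ of the fixed composition.\hfill$\square$

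\medskip
\paragraph{Small ridge dimension}
For $m<d$, the discussion in~\cite{calisym} assumes that the potentials of the H\'enon approximation decompose into low-dimensional ridges. The theorem needs no such assumption for an admissible target. In particular, univariate splines are enough.

\paragraph{Position and momentum shears}
Oblique directions can be removed afterwards. Write $w=(b,a)$ in~\eqref{eq:shear}. If $a=0$, the shear changes only $P$. Otherwise, choose a symmetric matrix $\Sigma$ with $\Sigma a=b$, and put
\begin{align*}
\Lambda(Q,P)&=(Q,\,P+\Sigma Q),\\
\Gamma(Q,P)&=(Q+g'(a^\top P)a,\,P).
\end{align*}
Then~\eqref{eq:shear} equals $\Lambda^{-1}\circ\Gamma\circ\Lambda$. For $m=d$, the theorem therefore holds using only the two types of gradient shear that appear in the proof of~\cite{calisym}.

\paragraph{Physical predictor}
The physical predictor of~\cite{calisym} is $\Pi\circ\Phi\circ\sigma_e$, where $\Pi$ is a coordinate projection and $\sigma_e(x)$ is affine in the state $x$ and the port $e$. Let $(x,e)$ range over a compact set, and suppose that the lifted target $\Psi$ is admissible on the set of points $\sigma_e(x)$. The theorem then gives $C^s$ approximation of $\Pi\circ\Psi\circ\sigma_e$, uniformly in $e$.

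\section{Conclusion}
For admissible $C^{s+1}$ targets, universality in $C^s$ follows from the identity~\eqref{eq:H}, one polynomial approximation, and the telescoping product~\eqref{eq:telescope}. Apart from affine factors, the polynomial network repeats a single block at geometrically spaced scales. The argument is qualitative, and we claim no bound on the depth. The appendices concern only the scope of the statement and are not used in its proof.

\appendices

\section{Counterexamples to the Unrestricted Statement}
\label{app:counter}
Both targets below are smooth and symplectic. Neither is a uniform limit of networks on the given compact set, so the printed statement fails for every $s$.

\paragraph{A convex domain without injectivity}
On $\cU=(0,\infty)\times\R$, let
\[
\Psi(Q,P)=\sqrt{2Q}\,(\cos P,\sin P).
\]
Its Jacobian determinant is $1$. It maps $\cK=[1,2]\times[0,4\pi]$, of area $4\pi$, onto a closed annulus of area $2\pi$. A network maps $\cK$ onto a set of area $4\pi$, which cannot lie in a small neighborhood of that annulus. Taking the product with the identity on a cube gives an example for every $d$.

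\paragraph{An injective map on a domain with a hole}
On $\cU=\R^2\setminus\{0\}$, let
\[
\Psi(z)=\sqrt{1+|z|^2}\;z/|z| .
\]
This map fixes the polar angle and adds $1$ to the squared radius, so it is injective and symplectic. Let $\cK$ be the unit circle, and suppose that a network $\Phi$ is within $\varepsilon<\sqrt2-1$ of $\Psi$ on $\cK$. The loop $\Phi|_{\cK}$ winds once around each point of the open disc of radius $\sqrt2-\varepsilon$ about $0$. The image of the unit disc therefore contains that larger disc, contradicting area preservation.

\section{Necessity of Admissibility}
\label{app:necessity}
Call $\Psi$ \emph{approximable on $\cK$} if it is a $C^s(\cK)$ limit of \GRB{}s, with the spline class as in the theorem.

\medskip
\noindent\textbf{Proposition.}
\emph{Scope of the theorem.}
Let $\cU\subset\R^{2d}$ be open and let $\Psi:\cU\to\R^{2d}$ be a $C^{s+1}$ symplectic map.
\begin{enumerate}
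\item For $s\ge0$ and compact $\cK\subset\cU$, the map $\Psi$ is approximable on $\cK$ if and only if it is a $C^s(\cK)$ limit of maps admissible on $\cK$.
\item For $s\ge1$, the map $\Psi$ is approximable on every compact subset of $\cU$ if and only if it is admissible on every compact subset of $\cU$.
\end{enumerate}

\medskip
\noindent\emph{Proof.}
The theorem gives sufficiency in both parts. Replacing potentials by polynomials shows, by (T1) and (T3), that each network is a $C^s$ limit on compact sets of smooth symplectic diffeomorphisms of $\R^{2d}$. These are admissible, which proves part~1.

For part~2, we use the classical cutoff of a midpoint generating function. Exhausting $\cU$ by compact sets, choose smooth symplectic diffeomorphisms $\Phi_j$ of $\R^{2d}$ that converge to $\Psi$ in $C^1_{\rm loc}(\cU)$. Local inverses depend continuously on the map in $C^1$, so the $C^{s+1}$ symplectic maps $f_j=\Phi_j^{-1}\circ\Psi$ converge to the identity in $C^1_{\rm loc}(\cU)$. Given $\cK$, it suffices to find one $f_j$ that agrees near $\cK$ with a $C^{s+1}$ symplectic diffeomorphism of $\R^{2d}$.

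The forms $(\Phi_j^{\pm1})^*\theta-\theta$ are closed on $\R^{2d}$, hence exact. Passing to the limit in loop integrals shows that $\Psi^*\theta-\theta$ is exact on $\cU$. So is
\[
f_j^*\theta-\theta=\Psi^*\big((\Phi_j^{-1})^*\theta-\theta\big)+(\Psi^*\theta-\theta).
\]
Put $\mu_j=(f_j+\id)/2$ and $v_j=(f_j-\id)/2$. Then
\[
4\,\Omega(v_j,d\mu_j)=f_j^*\theta-\theta+d\big[\Omega(f_j,z)\big]
\]
is exact as well. Fix an open set $\cV$ with $\cK\subset\cV\Subset\cU$. For large $j$, the map $\mu_j$ has a $C^{s+1}$ inverse branch $\nu_j:\cV\to\cU$, with $\nu_j\to\id$ in $C^1$ and $\nu_j\circ\mu_j=\id$ near $\cK$. Pulling back the exact form by $\nu_j$ gives
\[
v_j\circ\nu_j=J\nabla S_j,\qquad S_j\in C^{s+2}(\cV).
\]
Normalize $S_j$ to vanish at a fixed point of each component of $\cV$. Then $S_j\to0$ in $C^2_{\rm loc}(\cV)$.

Choose $\chi\in C_c^\infty(\cV)$ equal to $1$ near $\cK$, and put $u=J\nabla(\chi S_j)$, extended by zero. For large $j$ we have $\sup\|Du\|<1$, so $\id\pm u$ are $C^{s+1}$ diffeomorphisms of $\R^{2d}$. They pull $\Omega$ back to the same form, because the right side of~\eqref{eq:matrix} is even in $M$. Hence
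\[
\tilde f=(\id+u)\circ(\id-u)^{-1}
\]
is a $C^{s+1}$ symplectic diffeomorphism of $\R^{2d}$. For large $j$, we have $u\circ\mu_j=v_j$ near $\cK$. There $(\id-u)\circ\mu_j=\id$ and $(\id+u)\circ\mu_j=f_j$, so $\tilde f=f_j$. Thus $\Psi=\Phi_j\circ\tilde f$ near $\cK$, and $\Psi$ is admissible on $\cK$.\hfill$\square$

\end{document}
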